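# How Long Does It Take to Break Symmetry? Limit Laws for 3-Majority and 2-Choices on the Complete Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the synchronous 3-Majority and 2-Choices processes on the complete graph with $n$ nodes and up to $n$ initial colors. Berenbrink et al. (PODC 2017) separated the two processes, and later work determined their worst-case consensus times up to polylogarithmic factors.

We determine the limit distribution of the worst-case consensus time for both. Started from $n$ distinct colors, each process reaches consensus after
$$m_n\left(1-\frac{\frac12\ln\ln n+\ln K+\mathcal G_n}{\ln n}\right)$$
rounds, where $\mathcal G_n$ converges to a standard Gumbel variable and $K$ is an explicit constant. Here $m_n=3.3207\ldots\sqrt{n/\ln n}$ for 3-Majority and $m_n=\frac{\pi^2}{4}\,n/\ln n$ for 2-Choices. We also prove that no initial configuration is asymptotically slower, even on the scale of these fluctuations.

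## 1 Introduction

In a *consensus process*, $n$ anonymous nodes hold one color each and try to agree on a single color. They work in synchronous rounds, in which every node inspects a few nodes drawn uniformly and with replacement from all $n$ nodes. Two standard update rules are the following.

- **2-Choices:** A node inspects two nodes. It takes their color if they agree and stays as it is if they do not.
- **3-Majority:** A node inspects two nodes. It takes their color if they agree and copies a third random node if they do not.

The *consensus time* $T$ is the first round with only one color. Of special interest is the *$n$-color configuration*, in which all nodes differ and consensus amounts to electing a leader.

Berenbrink, Clementi, Elsässer, Kling, Mallmann-Trenn, and Natale [BCE+17] proved that 3-Majority needs $O(n^{3/4}\log^{7/8}n)$ rounds from any configuration. They also proved that 2-Choices needs $\Omega(n/\log n)$ rounds if every color has $O(\log n)$ supporters. We sharpen both worst-case bounds to limit laws.

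### 1.1 Related Work

The bounds in the next two paragraphs hold with high probability.

**3-Majority.** Ghaffari and Lengler [GL18] lowered the unconditional bound to $O(n^{2/3}\log^{3/2}n)$. After the asynchronous analysis of Cooper et al. [CMR+25], Shimizu and Shiraga [SS25] obtained $O(\sqrt n\log^2n)$. D'Archivio [DA26] showed that the largest initial support determines the consensus time of both processes up to polylogarithmic factors. His results include the lower bound $\Omega(\sqrt{n/\log n})$ for the $n$-color configuration.

**2-Choices.** For $k=O(\sqrt{n/\log n})$ colors, $O(k\log n)$ rounds suffice [GL18]. The best published unconditional bound is $O(n\log^3n)$ [SS25], a factor $\log^4n$ above the lower bound of [BCE+17].

**Limit laws and related processes.** Becker and Panagiotou [BP26] describe the runtime distribution of majority-type rules with two colors, and list the case of more colors as open. Our guiding picture is a race between many nearly independent processes that grow explosively. It appears in Rubin's embedding of urns with feedback [Dav90] and in the heuristic analysis of explosive condensation by Waclaw and Evans [WE12].

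### 1.2 Contribution & Approach

Let $\varpi=\frac16\mathrm B(\frac16,\frac13)=1.4021\ldots$, where $\mathrm B$ is the beta function. Define $m_n$ and $K$ as follows.

| | $m_n$ | $K$ |
|---|---|---|
| 3-Majority | $2\varpi^{3/2}\sqrt{n/\ln n}$ | $2^{1/6}\sqrt3\,\varpi^{-1}e^{-2\pi/(3\sqrt3)}$ |
| 2-Choices | $\frac{\pi^2}{4}\,n/\ln n$ | $4/\sqrt{\pi e}$ |

For $\xi\in\mathbb R$ put
$$t_n(\xi)=\left\lfloor m_n\left(1+\frac{\xi-\frac12\ln\ln n-\ln K}{\ln n}\right)\right\rfloor .$$

**Theorem 1.** *For either process on the complete graph and every fixed $\xi\in\mathbb R$,*
$$\lim_{n\to\infty}\ \max_c\ \Pr\nolimits_c[T>t_n(\xi)]=\exp(-e^{\xi}),$$
*where $c$ ranges over all initial configurations. The same limit holds if $c$ is the $n$-color configuration.*

Theorem 1 combines Theorems 2 and 3 below. It gives no rate of convergence, but it implies $\max_c\Pr_c[T>m_n]\to0$. Restarting every $\lceil m_n\rceil$ rounds then has two consequences. First, the worst-case expected consensus time is $(1+o(1))m_n$. Second, from any configuration and with probability $1-1/n$, 3-Majority needs $o(\sqrt{n\log n})$ rounds and 2-Choices needs $o(n)$ rounds. Thus the bounds of [SS25] also improve in the usual high-probability sense.

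**Approach.** Almost all of the time passes before the first color becomes large. We assign to each color the probability that an idealized, isolated color of the same size becomes large before a deadline. When nearly all colors are very small, the product of the complementary probabilities is almost a martingale. This gives the Gumbel law.

Larger initial colors have a head start, but they also take nodes from each other faster. We must show that the head start always prevails. If most colors are below a critical size, we compare the two effects directly. Otherwise we *plant* a winner by giving one random color extra recruits. The planted color wins early, and the planting is statistically undetectable, so the original process also finishes early.

## 2 Consensus Model & Technical Framework

This section develops one framework for both processes. The omitted proofs are in Appendix A.

### 2.1 Model and Notation

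Let $L=\ln n$, and let $n$ be large. The notation $\tilde O$ hides powers of $L$. We use the parameters
$$(d,\ell,s_*)=\big(1,\sqrt{nL},2\varpi^{3/2}\big)\ \text{ for 3-Majority},\qquad (d,\ell,s_*)=\big(2,L,\pi^2/4\big)\ \text{ for 2-Choices}.$$
Put $h=\ell/n$, $x_\circ=1/\ell$, and $\lambda_*=1/s_*\in(\frac14,\frac12)$. One round lasts $h$ units of *time*, so $m_n=s_*/h$.

A color with $c_i$ supporters has *size* $x_i=c_i/\ell$, so $h\sum_ix_i=1$. The *mean size* is $\mu=h\sum_ix_i^2\le\max_ix_i$. Let $T_y$ be the first round in which some color has size at least $y$.

In each round, every node independently receives the *proposal* $i$ with probability $\pi_i$ and adopts it. A node without a proposal keeps its color. Here $\pi_i=hx_i(1+h(x_i-\mu))$ for 3-Majority and $\pi_i=(hx_i)^2$ for 2-Choices. The next size $x^+$ of a color of size $x$ therefore satisfies
$$\mathbb E[x^+-x]=hx(x-\mu),\qquad \operatorname{Var}x^+\le h\sigma^2/L, \tag{1}$$
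with $\sigma^2=2x$ for 3-Majority and $\sigma^2=x(x+\mu)$ for 2-Choices. Since $\ell x^+$ is a sum of independent indicators and $L\le\ell$,
$$\ln\mathbb E\,e^{\theta L(x^+-x)}\le\theta L\,\mathbb E[x^+-x]+\theta^2L^2\operatorname{Var}x^+\qquad(|\theta|\le1). \tag{2}$$

Given the current configuration, the $x_i^+$ are scaled occupancy numbers of independent balls. Hence they are *negatively associated* [DR98]: nondecreasing functions of disjoint sets of coordinates have nonpositive covariance.

### 2.2 An Isolated Color

Let $B=\lceil L^4\rceil/L$. Define
$$p_\lambda(x)=\sqrt{x^2+2\lambda/x}-x\ \ \text{(3-Majority)},\qquad p_\lambda(x)=\ln(1+\lambda/x^2)\ \ \text{(2-Choices)},$$
and $W(\lambda)=\int_0^\infty p_\lambda$. Differentiating under the integral gives $W(\lambda)=\frac32\varpi(2\lambda)^{2/3}$ and $W(\lambda)=\pi\sqrt\lambda$, respectively. In both cases $W'(\lambda_*)=s_*$ and $W(\lambda_*)=1+d/2$.

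**Definition 1 (Isolated Color).** The isolated color is a continuous-time Markov process on $[0,B]$, absorbed at both ends. For 3-Majority it is the diffusion with generator
$$\mathcal AF=\frac{x}{2L}F''+x\Big(x-\frac{\gamma(x)}L\Big)F',\qquad\gamma(x)=\int_0^x\frac{dz}{\sqrt{z^4+2\lambda_*z}}<s_* .$$
For 2-Choices we put $\gamma\equiv1$ and take the chain on the multiples of $1/L$ with generator
$$\mathcal AF=Lx^2\big(F(x+\tfrac1L)-F(x)\big)+x\big(F(x-\tfrac1L)-F(x)\big).$$

The term $\gamma/L$ stands in for $\mu$. From the $n$-color configuration, $L\mu$ at time $r$ will be close to $\bar\gamma(r)$, where $\bar\gamma(r)=r$ for 3-Majority and $\bar\gamma(r)=1$ for 2-Choices. In 3-Majority, the winner passes size $x$ at about time $\gamma(x)$. Replacing $r$ by $\gamma(x)$ makes the process time-homogeneous, and Lemma 6 justifies the replacement.

Let $\tau_y\in[0,\infty]$ be the hitting time of $y$, let $\tau=\tau_B$, and put $f_\lambda(x)=\mathbb E_x[e^{-\lambda L\tau};\tau<\infty]$. The *head start* of size $x$ is $k(x)=L(x-x_\circ)$. Throughout, $a=a_n$ denotes a sequence with $L^{-1/2}\le a\to0$.

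**Lemma 1.** *The following hold uniformly for $\lambda$ in compact subsets of $(0,\infty)$.*

*(a) We have $f_\lambda(B-1)\to1$ and $nf_\lambda(x_\circ)\sim LA(\lambda)e^{L(d/2-W(\lambda))}$. Here $A$ is positive and continuous, and $A(\lambda_*)=K\lambda_*\sqrt{2\pi|W''(\lambda_*)|}$.*

*(b) For $x_\circ\le x\le a$,*
$$\ell x\,\frac{f_0(x_\circ)}{f_0(x)}\le(1+o(1))e^{k(x)},\qquad \ell x\,\frac{f_\lambda(x_\circ)}{f_\lambda(x)}\le a^{k(x)}.$$

*(c) For 3-Majority and $0<x\le B$, we have $\ln f_\lambda(x)=\ln\min\{x,1\}-L\int_x^\infty p_\lambda+O(\sqrt L)$.*

Fix a constant $\Lambda\ge4$, on which implicit constants may depend. Let $\chi(u)=1/(1+e^{-\Lambda Lu})$ and
$$G(x,u)=\mathbb E_x\,\chi(u-\tau),\qquad H(x,u)=e^{\lambda_*Lu}f_{\lambda_*}(x).$$
Thus $G$ is a smoothed probability of reaching $B$ within time $u$. For $x>B$, both functions take their value at $B$. For $F\in\{G,H\}$ and $0<x\le y\le B$, the strong Markov property and $0\le\partial_uF\le\Lambda LF$ give
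$$F(x,u)=\mathbb E_x[F(y,u-\tau_y);\tau_y<\infty],\qquad\frac{f_\Lambda(x)}{f_\Lambda(y)}\le\frac{F(x,u)}{F(y,u)}\le1. \tag{3}$$
Since $\frac12e^{\Lambda Lu}\le\chi(u)\le e^{\Lambda Lu}$ for $u\le0$, we also have
$$G(x,-\delta/L)\le2e^{-\Lambda\delta}G(x,0)\qquad(\delta\ge0). \tag{4}$$
Put $\kappa_\Lambda=\int_{\mathbb R}e^y/(1+e^{\Lambda y/\lambda_*})\,dy$. It tends to $1$ as $\Lambda\to\infty$.

**Lemma 2.** *Let $u=s_*+o(1)$.*

*(a) For fixed real $\xi$ and $\delta$, we have $nG(x_\circ,ht_n(\xi)+\delta/L)\to\kappa_\Lambda e^{\xi+\lambda_*\delta}$. For $0\le\delta=o(L)$,*
$$\tfrac12e^{\delta/4}\le G(x_\circ,u+\delta/L)/G(x_\circ,u)\le2e^{\delta/2}.$$

*(b) For $x_\circ\le x\le a$ and $u'\ge u$, we have $G(x,u')/G(x,u)\le G(x_\circ,u')/G(x_\circ,u)$.*

*(c) There is $\omega\to\infty$, depending only on $a$, such that $G(x,u)\ge(1-o(1))\,\ell x\,e^{\omega k(x)}G(x_\circ,u)$ uniformly for $x_\circ\le x\le a$.*

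The next lemma links the isolated color to the real process.

**Lemma 3 (One Round).** *Suppose all sizes are below $B-1$ and $|u|\le4$. For $F\in\{G,H\}$ and $i\ne j$,*
$$\big|\mathbb EF(x_i^+,u-h)-F(x_i,u)\big|=O(h)\big(|L\mu-\gamma(x_i)|+n^{-1/5}\big)F(x_i,u),$$
$$\big|\operatorname{Cov}\big(G(x_i^+,u-h),G(x_j^+,u-h)\big)\big|=\tilde O(h^2)\,G(x_i,u)G(x_j,u).$$

### 2.3 Decoupling the Colors

We use a variant of Newman's covariance inequality [New84].

**Lemma 4.** *Negatively associated variables $X_i\in[0,1]$ satisfy*
$$0\le\prod_i(1-\mathbb EX_i)-\mathbb E\prod_i(1-X_i)\le\sum_{i<j}|\operatorname{Cov}(X_i,X_j)|.$$

*Proof.* The function $Y_j=\prod_{i<j}(1-X_i)$ is nonincreasing in each variable, while $Y_j+\sum_{i<j}X_i$ is nondecreasing. So $0\le\operatorname{Cov}(X_j,Y_j)\le\sum_{i<j}|\operatorname{Cov}(X_i,X_j)|$. Now apply induction to $\mathbb EY_{j+1}=(1-\mathbb EX_j)\mathbb EY_j-\operatorname{Cov}(X_j,Y_j)$. ∎

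**Definition 2 (Scattered and Crowded Configurations).** Let $N=\lceil L^{-12}/h\rceil=n^{d/2-o(1)}$. A sequence of initial configurations is *scattered* if all sizes are below $B-1$ and, for some sequence $a$ as above, fewer than $N$ sizes exceed $a$. It is *crowded* if at least $N$ sizes exceed some positive constant.

For a scattered sequence, let $S$ be the set of colors with initial size in $(0,a]$. These colors hold all but a fraction $hNB=o(1)$ of the nodes. Their average head start is
$$w=\frac1n\sum_{i\in S}c_i\,k(x_i)=o(L).$$

**Lemma 5.** *For a scattered sequence there is $\varepsilon_n\to0$ such that, with probability $1-o(1)$, all rounds $t<T_{B-1}$ with $th\le4$ satisfy*
$$|L\mu(t)-\bar\gamma(th)-w|\le\varepsilon_n(1+w). \tag{5}$$

Let $\rho$ be the minimum of $T_{B-1}$ and the first round violating (5). For a deadline $s$, write $G_i^s(t)=G(x_i(t),s-th)$. Let $\mathbb E_t$ denote expectation given the first $t$ rounds.

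**Lemma 6.** *Consider a scattered sequence with $w\to0$ and a deadline $s=s_*+o(1)$. Let the weights $\theta_i\in[0,1]$ satisfy $\sum_{i\in S}\theta_iG_i^s(0)=O(1)$. Then, for fixed $\xi$,*
$$\mathbb E\sum_{t<\rho\wedge t_n(\xi)}\ \sum_{i\in S}\theta_i\big|\mathbb E_tG_i^s(t+1)-G_i^s(t)\big|=o(1).$$

## 3 Upper Bound for Arbitrary Configurations

**Theorem 2.** *For either process, fixed $\xi$, and any sequence of initial configurations, $\limsup_n\Pr[T>t_n(\xi)]\le\exp(-e^\xi)$.*

The analysis has two phases.

- **Phase 1: Until one color is large.** This phase determines the limit law. Section 3.1 treats scattered configurations and Section 3.3 treats crowded ones.
- **Phase 2: From a large color to consensus.** Section 3.2 shows that this phase is short.

### 3.1 Analysis of Phase 1: Scattered Configurations

**Lemma 7.** *For a scattered sequence, $\limsup_n\Pr[T_{B-1}>t_n(\xi)]$ is at most $\exp(-e^\xi)$ if $w\to0$, and it is $0$ if $w=\Omega(1)$.*

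*Proof.* Let $t_1=t_n(\xi)$, $s'=ht_1$, and $s=s'-\delta/L$, with $\delta>0$ chosen below. By Lemma 5 it suffices to bound $\Pr[\rho>t_1]$. For processes $X_i(t)\in[0,1]$, $i\in S$, put $\Pi(t)=\prod_i(1-X_i(t))$. Since $\Pi+\sum_iX_i\ge1$,
$$\Pr[\rho>t_1]\le\mathbb E\,\Pi(\rho\wedge t_1)+\mathbb E\Big[\sum_iX_i(t_1);\ \rho>t_1\Big]. \tag{6}$$

*Case $w\to0$.* Let $\delta$ be constant. Put $X_i=\theta_iG_i^s$, where $\theta_i\le1$ is chosen so that $X_i(0)=\min\{G_i^s(0),c_iG(x_\circ,s)\}$. Lemma 2(a,c) gives $\sum_iX_i(0)\to\kappa_\Lambda e^{\xi-\lambda_*\delta}$. By Lemma 4,
$$\mathbb E_t\Pi(t+1)\le\Pi(t)+\sum_i|\mathbb E_tX_i(t+1)-X_i(t)|.$$
So Lemma 6 bounds the first term of (6) by $\exp(-\kappa_\Lambda e^{\xi-\lambda_*\delta})+o(1)$.

Lemma 2(b) gives $\sum_i\theta_iG_i^{s'}(0)\le nG(x_\circ,s')\to\kappa_\Lambda e^\xi$. By (4) and Lemma 6 with deadline $s'$, the second term of (6) is at most $2e^{-\Lambda\delta}\kappa_\Lambda e^\xi+o(1)$. Let $n\to\infty$, then $\Lambda\to\infty$, and then $\delta\to0$.

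*Case $w=\Omega(1)$.* Take $\Lambda=4$. By Lemma 3 and (5), there is a constant $C_1$ such that, before $\rho$, one round changes each of $G_i^s$ and $G_i^{s'}$ in expectation by a factor within $1\pm C_1wh$. Let $\delta=C_2w=o(L)$ for a constant $C_2\ge5C_1$. For $t\le t_1$, both $(1-C_1wh)^{-t}$ and $(1+C_1wh)^t$ are at most $e^\delta$.

By Lemma 2(a,c) and Jensen's inequality,
$$\sum_{i\in S}G_i^s(0)=\Omega(e^{\omega w-\delta/2}),$$
which exceeds $\delta e^\delta$ for large $n$. Hence there is $\theta\le e^{-\delta}$ such that $X_i(t)=\theta(1-C_1wh)^{-t}G_i^s(t)$ satisfies $\sum_iX_i(0)=\delta$.

The $X_i$ are $[0,1]$-valued submartingales up to $\rho\wedge t_1$. By Lemma 4, $\Pi$ is a supermartingale up to that round, so the first term of (6) is at most $e^{-\delta}$. By (4) and Lemma 2(a,b), the second term is at most
$$\theta e^\delta\cdot2e^{-4\delta}\cdot e^\delta\sum_{i\in S}G_i^{s'}(0)\le4\delta e^{-3\delta/2}.$$
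Both bounds become arbitrarily small as $C_2$ grows. ∎

### 3.2 Analysis of Phase 2: Planting a Winner

Giving a color of size $x$ an extra drift $\alpha$ costs about $L\psi(x,\alpha)$ in log-likelihood per unit of time, where
$$\psi(x,\alpha)=\frac{\alpha^2}{2x}\ \ \text{(3-Majority)},\qquad\psi(x,\alpha)=(x^2+\alpha)\ln\Big(1+\frac\alpha{x^2}\Big)-\alpha\ \ \text{(2-Choices)}.$$
In both cases $\psi\le\alpha^2/(2x^d)$, and $\psi$ strictly decreases in $x$ if $\alpha>0$. The next lemma says that a total cost below $\ln N\sim Ld/2$ goes unnoticed among $N$ candidates. Here $v_t$ is a guaranteed lead of the planted color.

**Lemma 8 (Planting).** *Fix $\eta\in(0,1)$. Let $\eta\le b\le L^3$, $b\le D\le b/\eta$, $\bar\alpha=b^{(d+1)/2}$, and $t_*\le1/(\eta h)$. Suppose that numbers $\alpha_t\in[0,\bar\alpha/\eta]$ and $v_t\ge0$ satisfy $v_0=0$, $v_{t_*}\ge D$, and*
$$v_{t+1}-v_t\le h\big(v_t(v_t+b)+\alpha_t-\eta\bar\alpha\big),\qquad h\sum_{t<t_*}\psi(b+v_t,\alpha_t)\le(1-\eta)\frac d2 .$$
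*If at least $N$ colors have initial size at least $2b$, then $\Pr[T_D>t_*]=O(L^{-6})$.*

Repeated planting doubles $\mu$ until the analysis of [SS25] applies. This yields the following bound.

**Lemma 9.** *If some color has size at least $y$, where $16\le y\le B$, then with probability $1-o(1)$ consensus is reached within time $O(y^{-1}\ln y+L^{-2})$. The implicit constant is absolute.*

### 3.3 Analysis of Phase 1: Crowded Configurations

**Lemma 10.** *For a crowded sequence there is a constant $s<s_*$ such that $\Pr[T>s/h]\to0$.*

*Proof.* Let $b>0$ be a constant such that $N$ colors have size at least $2b$. Put $\alpha^*(x)=xp_{\lambda_*}(x)$ for 3-Majority and $\alpha^*\equiv\lambda_*$ for 2-Choices. This function is bounded and continuous on $[0,\infty)$, and $\psi(x,\alpha^*)=(x^2+\alpha^*)p_{\lambda_*}-\lambda_*$. Therefore
$$\int_0^\infty\frac{dx}{x^2+\alpha^*}=W'(\lambda_*)=s_*,\qquad\int_0^\infty\frac{\psi(x,\alpha^*)}{x^2+\alpha^*}\,dx=W(\lambda_*)-1=\frac d2 .$$
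By the strict monotonicity of $\psi$ and dominated convergence, some $\varepsilon>0$ satisfies
$$s_1:=\int_0^\infty\frac{dx}{x^2+\alpha^*+\varepsilon}<s_*,\qquad\int_0^\infty\frac{\psi(b+x,\alpha^*+2\varepsilon)}{x^2+\alpha^*+\varepsilon}\,dx<\frac d2. \tag{7}$$

Choose a constant $D\ge\max\{b,16\}$ for which the time in Lemma 9, with $y=D$, is below $(s_*-s_1)/2$. Define
$$v_0=0,\qquad v_{t+1}=v_t+h\big(v_t^2+\alpha^*(v_t)+\varepsilon\big),\qquad\alpha_t=\alpha^*(v_t)+2\varepsilon,$$
and let $t_*$ be the first index with $v_t\ge D$. Then $ht_*$ and the cost in Lemma 8 are Riemann sums for the integrals in (7), restricted to $[0,D]$. So Lemma 8 applies with a small constant $\eta$, and $hT_D\le s_1$ with probability $1-o(1)$. Lemma 9 finishes the proof. ∎

*Proof of Theorem 2.* By passing to subsequences, we may assume one of four situations: some initial size is at least $B-1$; the sequence is crowded; it is scattered with $w\to0$; or it is scattered with $w=\Omega(1)$. Since $ht_n(\xi)\to s_*$, Lemmas 9 and 10 settle the first two.

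In the other two, Lemma 9 gives $h(T-T_{B-1})=O(L^{-2})$ with probability $1-o(1)$. Hence $\Pr[T>t_n(\xi)]\le\Pr[T_{B-1}>t_n(\xi-\varepsilon)]+o(1)$ for every $\varepsilon>0$. Apply Lemma 7 and let $\varepsilon\to0$. ∎

## 4 Lower Bound for the $n$-Color Configuration

**Theorem 3.** *For either process started from the $n$-color configuration and fixed $\xi$, $\liminf_n\Pr[T>t_n(\xi)]\ge\exp(-e^\xi)$.*

*Proof.* This sequence is scattered with $w=0$, and $S$ contains all colors. Fix $\delta>0$, and let $t_1=t_n(\xi)$ and $s=ht_1+\delta/L$. Put $\Pi=\prod_i(1-G_i^s)$ and $\Phi=\sum_iG_i^s$. Lemma 2(a) gives $\Phi(0)=O(1)$ and $\Pi(0)\to\exp(-\kappa_\Lambda e^{\xi+\lambda_*\delta})$.

Let $\rho'$ be the minimum of $\rho$, $t_1$, and the first round with $\Phi>L$. By Lemma 3, $e^{-Cth}\Phi(t)$ is a supermartingale up to $\rho\wedge t_1$ for some constant $C$. The maximal inequality and Lemma 5 show that $\rho'=T_{B-1}\wedge t_1$ with probability $1-o(1)$. Lemmas 3, 4, and 6 give
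$$\mathbb E\,\Pi(\rho')\ge\Pi(0)-o(1)-t_1\cdot\tilde O(h^2)L^2=\Pi(0)-o(1).$$

If $\rho'=T_{B-1}$, then (3) and Lemma 1(a) yield
$$\Pi(\rho')\le1-f_\Lambda(B-1)\chi(\delta/L)\le e^{-\Lambda\delta}+o(1).$$
Thus $\Pr[T_{B-1}>t_1]\ge\Pi(0)-e^{-\Lambda\delta}-o(1)$. Since $T\ge T_{B-1}$, the claim follows by letting $n\to\infty$, then $\Lambda\to\infty$, and then $\delta\to0$. ∎

## 5 Conclusion & Future Work

The two processes have the same drift and polynomially different worst-case consensus times. Nevertheless, both times have Gumbel fluctuations of relative size $1/\ln n$. Two questions remain.

**Exact extremality.** The $n$-color configuration is the slowest one in the limit. We do not know whether its consensus time stochastically dominates all others for every $n$.

**Larger samples.** We expect a similar law for majority rules with any fixed number of samples greater than three. This would require new versions of the one-round estimates and of Phase 2.

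## A Auxiliary Tools and Full Proofs

We use one earlier result on consensus times.

**Theorem 4 ([SS25, Theorem 2.1]).** *Let $\gamma_0=\sum_i(c_i/n)^2$ and let $C$ be a sufficiently large constant. Assume $\gamma_0\ge C\ln n/\sqrt n$ for 3-Majority, or $\gamma_0\ge C\ln^2n/n$ for 2-Choices. Then $T=O(\ln n/\gamma_0)$ with probability $1-n^{-\Omega(1)}$.*

Since $\gamma_0=h\mu$, a configuration with $\mu\ge L^3$ reaches consensus within time $O(L^{-2})$ with this probability.

### A.1 Proof of Lemma 1

**2-Choices.** Let $z=\lambda L^2$, $\phi_j=f_\lambda(j/L)/f_\lambda((j+1)/L)$, and $\bar\phi_j=1-\phi_j$, so that $\bar\phi_0=1$. Conditioning on the first jump gives
$$\phi_j=\frac{j^2}{j^2+z+j\bar\phi_{j-1}} .$$
By induction, $\bar\phi_j\le\min\{1,2z/j^2\}$. This gives $f_\lambda(B-1)\to1$ and
$$j\bar\phi_{j-1}=O(L),\qquad1/\phi_j=O(L^2)\qquad(j\ge1). \tag{8}$$
Substituting back gives $\bar\phi_j=(1+O(1/L))z/(j^2+z)$. The terms $j\bar\phi_{j-1}/(j^2+z)$ are therefore $O(1/L)$, and their sum tends to $\int_0^\infty\lambda x(x^2+\lambda)^{-2}dx=\frac12$. By Euler's product for $\sinh$,
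$$f_\lambda(x_\circ)=\prod_{1\le j<BL}\phi_j\sim e^{-1/2}\frac{\pi\sqrt z}{\sinh(\pi\sqrt z)} .$$
This is (a) with $A(\lambda)=2\pi\sqrt{\lambda/e}$, since $\lambda_*^2|W''(\lambda_*)|=\frac12$. Part (b) follows from $\ell x=1+k(x)\le e^{k(x)}$ and from $\phi_j\le a^2/\lambda$ for $j\le aL$.

**3-Majority.** Write $p=p_\lambda$, $q=p+x$, and $\beta=Lx-\gamma$. Then $f_\lambda=g_\lambda/g_\lambda(B)$, where $g=g_\lambda$ solves
$$g''+2\beta g'=2\lambda L^2g/x,\qquad g(0)=0,\quad g'(0)=1. \tag{9}$$
We estimate $P=g'/g>0$ by the Liouville–Green method.

*Small $x$.* Without the term $2\beta g'$, the solution is $\hat g=2xI_1(z)/z$, where $z=2L\sqrt{2\lambda x}$ and $I_j$ is the modified Bessel function. We have $(g'\hat g-g\hat g')'=-2\beta g'\hat g$, and $\beta=O(1)$ on $(0,1/L]$. On this interval, therefore,
$$P=\frac{\hat g'}{\hat g}+O(1),\qquad\frac{\hat g'}{\hat g}=\frac{zI_0(z)}{2xI_1(z)}=\frac1x+\frac{zI_2(z)}{2xI_1(z)} .$$

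*Larger $x$.* Put $R=(2\gamma p-p')/(2q)\ge0$ and $E=P-Lp-R$. Note that $R=\frac1{4x}+O(1)$ near $0$ and $R=O(x^{-3})$ at infinity. The equation $P'+P^2+2\beta P=2\lambda L^2/x$ becomes
$$E'+(P+Lp+R+2\beta)E=-(R'+R^2-2\gamma R)=O(x^{-2}).$$
The coefficient of $E$ is at least $Lq-2s_*=\Omega(L/\sqrt x)$. From $I_0/I_1=1+\frac1{2z}+O(z^{-2})$ we get $E(1/L)=O(\sqrt L)$. For a large constant $C$, the functions $\pm Cx^{-3/2}/L$ are thus a supersolution and a subsolution on $[1/L,B]$, and they enclose $E$. In particular $\int_{1/L}^B|E|=o(1)$.

Together with $I_2/I_1=\Theta(\min\{z,1\})$, these estimates give
$$P-\frac1x=\Theta\big(\min\{L^2,L/\sqrt x\}\big)\ \text{ on }(0,1],\qquad P=Lp+O(1/x)\ \text{ on }[1/L,B]. \tag{10}$$
Integrating (10) proves (c), the second bound of (b), $f_\lambda(B-1)\to1$, and $g_\lambda(x_\circ)\sim x_\circ$. The first bound of (b) follows from $g_0'(x)=\exp(-Lx^2+2\int_0^x\gamma)$, which gives $g_0(x_\circ)\sim x_\circ$ and $g_0(x)\ge xe^{-Lx^2}$.

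*The prefactor.* Since $I_1(z)\sim e^z/\sqrt{2\pi z}$,
$$g(1/L)\sim\big(8\pi\lambda L^3q(1/L)\big)^{-1/2}\exp\Big(L\int_0^{1/L}p\Big).$$
Moreover $R=\frac{\gamma p}q+\frac1{2q}-\frac{q'}{2q}$ and $\int_0^B\frac{dx}{2q}=\frac13\operatorname{arsinh}\sqrt{B^3/(2\lambda)}$. With $J(\lambda)=\int_0^\infty\gamma p/q$, integrating $P$ over $[1/L,B]$ yields
$$g(B)\sim(8\pi\lambda L^3)^{-1/2}(2/\lambda)^{1/6}e^{J(\lambda)+LW(\lambda)}.$$
This is the asymptotic formula in (a), with $A(\lambda)=\sqrt\pi(4\lambda)^{2/3}e^{-J(\lambda)}$.

It remains to evaluate $J$ at $\lambda=\lambda_*$. The map $x\mapsto\tilde x=p(x)/2$ is a decreasing involution of $(0,\infty)$, because $x\tilde x(x+\tilde x)=\lambda_*/2$. Differentiating this identity shows that $d\gamma=dx/(x(x+2\tilde x))$ changes sign under the map. Hence $\gamma(x)+\gamma(\tilde x)=s_*$, and the measure $(p/q)\,dx=2x\tilde x\,|d\gamma|$ is invariant. The substitution $y=x^3/(x^3+2\lambda_*)$ and the reflection formula for the gamma function now give
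$$J(\lambda_*)=\frac{s_*}2\int_0^\infty\frac pq\,dx=\frac1{12}\mathrm B\big(\tfrac16,\tfrac13\big)\mathrm B\big(\tfrac56,\tfrac23\big)=\frac{2\pi}{3\sqrt3}.$$
As $(2\lambda_*)^{2/3}=1/\varpi$ and $\lambda_*^2|W''(\lambda_*)|=\frac13$, the value of $A(\lambda_*)$ is as claimed. ∎

### A.2 Proof of Lemma 2

**(a)** We first represent $\tau$ by independent exponential variables, following [Kei71, Ken80]. Start at $x_\circ$ and condition on $\tau<\infty$.

For 2-Choices, $1/f_\lambda(x_\circ)$ is a polynomial in $\lambda$. Up to the factor $L$, its roots are eigenvalues of a reversible killed generator, so they are negative. Thus $\tau$ is a sum of independent exponentials.

For 3-Majority, (9) is equivalent to
$$g_\lambda(x)=g_0(x)+2\lambda L^2\int_0^x\frac{g_0(x)-g_0(y)}{y\,g_0'(y)}\,g_\lambda(y)\,dy .$$
Iterating shows that the coefficient of $\lambda^j$ is at most $C_n^{j+1}/(j!(j+1)!)$. So $g_\lambda(x)$ is entire in $\lambda$, of order at most $\frac12$. Its zeros are negative, as one sees by multiplying (9) by $\bar g/g_0'$ and integrating by parts. By Hadamard's theorem, $g_0(x)/g_\lambda(x)=\mathbb Ee^{-\lambda L\tau^{(x)}}$ for a sum $\tau^{(x)}$ of independent exponentials.

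Adding an independent copy of $\tau^{(x_\circ)}$ to $\tau$ gives the law of $\tau^{(B)}$. Since $g_0(x_\circ)/g_\Lambda(x_\circ)\to1$, this changes $G(x_\circ,u)$ and $f_\lambda(x_\circ)$, for $\lambda\le\Lambda$, only by factors $1+o(1)$. So for both processes we may treat $\tau$ as a sum of independent exponentials.

Choose $\lambda=\lambda_*+o(1)$ with $W'(\lambda)=u$. Let $\tilde{\mathbb E}$ refer to the law of $\tau$ tilted by $e^{-\lambda L\tau}$, and put $Y=\lambda L(\tau-u)$. For fixed real $z$, Lemma 1(a) gives
$$\tilde{\mathbb E}e^{-z\sqrt L(\tau-u)}\to e^{|W''(\lambda_*)|z^2/2}.$$
So $Y$ has variance $V\sim\lambda_*^2|W''(\lambda_*)|L$, and $Y/\sqrt V$ is asymptotically standard normal.

Under the tilt, $\lambda L\tau$ is a sum of independent exponentials with means $b_j\le1$. The characteristic function of $Y/\sqrt V$ therefore has modulus
$$\prod_j(1+b_j^2z^2/V)^{-1/2}\le(1+z^2/V)^{-V/2}\le(1+z^2/2)^{-1}.$$
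By Fourier inversion and dominated convergence, the density of $Y/\sqrt V$ converges uniformly to the normal density. Consequently
$$nG(x_\circ,u)=ne^{\lambda Lu}f_\lambda(x_\circ)\,\tilde{\mathbb E}\frac{e^Y}{1+e^{\Lambda Y/\lambda}}\sim\kappa_\Lambda K\sqrt L\,e^{LI(u)},$$
where $I(u)=d/2+\lambda u-W(\lambda)$. The function $I$ is smooth, with $I(s_*)=0$ and $I'(u)=\lambda$. Both claims follow.

**(b)** We use the path-switching argument of [KM59]. Run independent copies from $x$ and $x_\circ$, with hitting times $\tau$ and $\tau'$ of $B$. We must show that
$$\mathbb E\big[\chi(u'-\tau)\chi(u-\tau')-\chi(u-\tau)\chi(u'-\tau')\big]\le0 .$$
Pairs of paths that meet before absorption contribute $0$, by exchanging them after they meet. For all other pairs with finite hitting times we have $\tau\le\tau'$. The integrand is then nonpositive because $\chi$ is log-concave.

**(c)** Write $k=k(x)$ and $\omega_0=\ln(1/a)$. By (3) and Lemma 1(b),
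$$\ell xG(x_\circ,u)\le(1+o(1))e^kG(x,u).$$
For $\delta=\omega_0k/\Lambda=o(L)$, the same two facts give
$$\ell xG(x_\circ,u+\delta/L)\le\ell x\,\mathbb E_{x_\circ}\big[1+e^{\Lambda(\delta-L\tau_x)};\tau_x<\infty\big]\,G(x,u)\le3e^kG(x,u).$$
By (a), the left side is at least $\frac12e^{\delta/4}\ell xG(x_\circ,u)$. Use the first estimate if $k\le\omega_0^{-1/2}$ and the second otherwise. This proves (c) with $\omega=\omega_0^{1/3}$. ∎

### A.3 Proof of Lemma 3

Extinct colors are trivial, so consider a color with support $c=\ell x\ge1$. By (3) and Lemma 1(a), all positive values of $F$ that occur lie in $[n^{-C},n^C]$ for a constant $C$. We may thus discard events of probability at most $n^{-C'}$, for a large constant $C'$.

This confines $c^+$ to a *window*. For 2-Choices it is $|c^+-c|=O(1)$. For 3-Majority it is $|c^+-c|\le L^2\sqrt c$, by Bernstein's inequality. On the window we have $F=\tilde O(F(x,u))$, by (3), (8), and (10).

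Dots denote derivatives in $u$. We have the backward equation $\mathcal AF=\dot F$ and the bound $|\ddot F|=O(L^2F)$. Therefore
$$F(x,u)=F(x,u-h)+h\mathcal AF(x,u-h)+\tilde O(h^2F).$$
It remains to compare $\mathbb EF(x^+)-F(x)$ with $h\mathcal AF(x)$ at the fixed argument $u-h$.

**2-Choices.** The support rises by one with probability $hLx^2+\tilde O(h^2)$ and falls by one with probability $hLx\mu+\tilde O(h^2)$. Larger changes have probability $\tilde O(h^2)$. The difference is thus
$$hx(L\mu-1)\big(F(x-1/L)-F(x)\big)+\tilde O(h^2F).$$
By (3) and (8), $x|F(x-1/L)-F(x)|=O(F(x))$, as required.

**3-Majority.** By (3) and (10), $0\le xF'=O(LF)$. The backward equation reads $F''=-2\beta F'+2L\dot F/x$, so $|F''|=\tilde O(F/x)$.

Similarly, $\dot F'$ and $\dot F''$ are $\tilde O(F/x)$. For $H$ this is immediate. For $G$ we have $\dot G=\Lambda L(G-G_2)$ with $G_2=\mathbb E_x\chi(u-\tau)^2\le G$, and the preceding argument applies to $G_2$ with $2\Lambda$ in place of $\Lambda$. Hence
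$$(\dot F/x)'=x^{-2}\int_0^xy\dot F''(y)\,dy=\tilde O(F/x).$$
Differentiating the backward equation and using $\gamma'=O(x^{-1/2})$ gives $|F'''|=\tilde O(Fx^{-3/2})$.

On the window, the remainder of the second-order Taylor expansion is therefore $\tilde O(F(x)x^{-3/2}|x^+-x|^3)$. For $x^+<x$ this uses the integral form of the remainder and the inequality $(y-x^+)^2y^{-3/2}\le(x-x^+)^2x^{-3/2}$ for $x^+<y\le x$. The binomial moments are
$$\mathbb E(x^+-x)^2=(1+\tilde O(h))hx/L,\qquad\mathbb E|x^+-x|^3=O((x/\ell)^{3/2}).$$
With (1), the difference is $hx(\gamma(x)/L-\mu)F'+\tilde O(h^{3/2}F)$. This proves the first claim.

**Covariances.** Project $c_i^+$ onto its window. Then $G(x_i^+,u-h)$ becomes a nondecreasing function of $c_i^+$ with Lipschitz constant $\tilde O(G(x_i,u)/c_i)$. For polylogarithmic $c_i$ this follows from the bound on the window. For 3-Majority with $c_i\ge4L^4$ it follows from $xG'=O(LG)$.

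By negative association, the absolute covariance is at most the product of the two Lipschitz constants and $|\operatorname{Cov}(c_i^+,c_j^+)|$. The last quantity equals
$$\sum_v\Pr[v\text{ has color }i\text{ next}]\cdot\Pr[v\text{ has color }j\text{ next}]=\tilde O(h^2c_ic_j).\qquad∎$$

### A.4 Proof of Lemma 5

For $x\le1$ and $0\le\theta\le1$, (1) and (2) give $\mathbb Ee^{\theta Lx^+}\le e^{\theta Lx(1+3h)}$. So $\exp((1+3h)^{-t}Lx_i(t))-1$ is a nonnegative supermartingale until $x_i$ exceeds $\sqrt a$. For $i\in S$, this happens by time $4$ with probability at most
$$\frac{e^{Lx_i(0)}-1}{\exp(e^{-12}L\sqrt a)-1}\le x_i(0)L^{-12}.$$
By Markov's inequality, with probability $1-o(1)$ at most $L^{-11}/h$ colors exceed $\sqrt a$ by time $4$. On this event and before $T_{B-1}$,
$$\mu^2\le h\sum_ix_i^3\le\sqrt a\,\mu+O(L^{-2}).$$

By (1), the drift of $\mu$ in one round is
$$2h\Big(h\sum_ix_i^3-\mu^2\Big)+h\sum_i\mathbb E(x_i^+-x_i)^2 .$$
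The last term is $(1+o(1))h/L$ for 3-Majority and $O(h\mu/L)$ for 2-Choices. So $L\mu$ has drift $h(2-d+o(1+L\mu))$.

By negative association, $\operatorname{Var}\mu^+\le h^2\sum_i\operatorname{Var}((x_i^+)^2)=h^2\sum_i\tilde O(hx_i)=\tilde O(h^2)$ before $T_{B-1}$. Doob's inequality shows that the stopped martingale part of $L\mu$ stays $o(1)$ for $4/h$ rounds, with probability $1-o(1)$. Finally, $L\mu(0)=w+\bar\gamma(0)+o(1)$. Gronwall's inequality gives (5). ∎

### A.5 Proof of Lemma 6

Before $\rho$ we have $L\mu=\bar\gamma(th)+o(1)=O(1)$. So Lemma 3 gives
$$\mathbb E[F(x_i(t),s-th);\,t<\rho]=O(F(x_i(0),s))\qquad(F\in\{G,H\}). \tag{11}$$
It also bounds the absolute drift of $G_i^s$ by $O(h)(|\bar\gamma(th)-\gamma(x_i)|+o(1))G_i^s$. For 2-Choices we have $\bar\gamma=\gamma$, and the claim follows.

For 3-Majority fix $\varepsilon>0$. By (11), the terms with $|th-\gamma(x_i)|\le\varepsilon$ contribute $O(\varepsilon)+o(1)$ in total. For the other terms, note that $G(x,u)\le e^{\lambda Lu}f_\lambda(x)$ whenever $0<\lambda\le\Lambda$. The derivative of $\int_x^\infty p_\lambda$ at $\lambda_*$ is $s_*-\gamma(x)$, and its second derivative is bounded uniformly in $x$. Lemma 1(c) therefore gives, for small constant $|\zeta|$ and $\lambda=\lambda_*+\zeta$,
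$$\frac{G(x,s-th)}{H(x,s-th)}\le\exp\Big(L\big(\zeta(\gamma(x)-th)+O(\zeta^2)+o(1)\big)\Big).$$
If $|th-\gamma(x)|>\varepsilon$, a suitable $\zeta$ makes this at most $n^{-c}$, with $c=c(\varepsilon)>0$. Lemma 1(c) also gives
$$\sum_{i\in S}H(x_i(0),s)\le h^{-1}n^{1-W(\lambda_*)+o(1)}=n^{o(1)}.$$
By (11), the remaining terms contribute $n^{-c+o(1)}$. Let $\varepsilon\to0$. ∎

### A.6 Proof of Lemma 8

Constants may depend on $\eta$. Assume $T_D>0$. Let $I$ be the set of the $N$ largest colors, and let $x_I\ge2b$ be the smallest size in $I$. Put $\Delta=\min\{b/2,\eta\bar\alpha/(18D)\}=\Theta(\bar\alpha/b)$. Define a *ceiling* $z_t$ and a *floor* $y_t$ by
$$z_0=x_I+\Delta,\qquad z_{t+1}=z_t+h\big(z_t(z_t-\mu(t))+\eta\bar\alpha/3\big),$$
$$y_0=x_I-\Delta,\qquad y_{t+1}=y_t+h\big(y_t(y_t-\mu(t))+\alpha_t-\eta\bar\alpha/3\big).$$
Let $U$ be the first round with $\mu(t)>z_t$, and let $U_0=U\wedge T_D\wedge t_*$. The ceiling increases until $U_0$.

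**Step 1: The mean size stays below the ceiling.** Let $\theta_0=\min\{b,\eta\bar\alpha/(6D^{d-1})\}$ and $\varepsilon=\Delta/(2z_0)$, so that $\theta_0\varepsilon=\Omega(1)$. Suppose $t<U_0$ and $x\le z_t$. For $\theta=\theta_0/z_{t+1}\le1$, (1) and (2) give
$$\ln\mathbb Ee^{\theta Lx^+}\le\theta Lx\big(1+h(x-\mu+2\theta D^{d-1})\big)\le\theta_0Lx/z_t .$$
So $e^{\theta_0Lx_j/z}-1$ is a nonnegative supermartingale under these conditions. A color $j\notin I$ starts at or below $(1-2\varepsilon)z_0$. It thus exceeds $(1-\varepsilon)z_t$ by round $U_0$ with probability at most $x_j(0)n^{-\Omega(1)}$.

If $U\le t_*$ and $U<T_D$, at least $\Delta/(2hD^2)$ colors exceed $(1-\varepsilon)z_U$ in round $U$. By Markov's inequality, this has probability at most
$$\frac{2hD^2}{\Delta}\big(N+n^{-\Omega(1)}/h\big)=O(L^{-6}).$$
It remains to bound the probability of $\mathcal E=\{U>t_*,\ T_D>t_*\}$.

**Step 2: On $\mathcal E$, every color of $I$ falls below the floor.** For $i\in I$, let $U_i$ be the minimum of $U_0$ and the first round with $x_i(t)<y_t$. We claim that $\Gamma_t:=y_t-z_t+2\Delta\ge v_t$ for $t\le U_i$. Since $z_t\ge z_0$, this implies $y_t\ge b+v_t$.

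The claim holds for $t=0$. If it holds for some $t<U_i$, then $y_t\le x_i<D$ and $\mu\le z_t\le y_t+2\Delta\le2D$. Hence $b+v_t\le y_t+z_t-\mu\le3D$, and
$$\frac{\Gamma_{t+1}-\Gamma_t}h=(\Gamma_t-2\Delta)(y_t+z_t-\mu)+\alpha_t-\frac{2\eta\bar\alpha}3\ge v_t(v_t+b)+\alpha_t-\eta\bar\alpha .$$
This proves the claim. Since $v_{t_*}\ge D$, the event $\mathcal E$ forces $x_i(U_i)<y_{U_i}$.

**Step 3: Planting is undetectable.** We use the truncated second moment method from detection theory (see, e.g., [BI13]). Define a law $Q_i$ by overwriting each node's proposal in round $t+1$ with $i$, independently with probability $\nu_i$. Let $R_i(t)$ be the likelihood ratio of the first $t$ rounds with respect to the original law, and put $R_{\max}=n^{(1-\eta/2)d/2}$. We take $\nu_i=\alpha_th^2$ as long as $t<U_i$ and $R_i(t)\le R_{\max}$, and call these rounds *active*. Afterwards $\nu_i=0$.

In each round, each node contributes to $R_i$ an independent factor
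$$r_i=1+\nu_i\big(\mathbf 1[\text{the proposal is }i]/\pi_i-1\big).$$
Under the original law, $\mathbb Er_i=1$, $\mathbb Er_i^2\le1+\nu_i^2/\pi_i$, and $\mathbb Er_ir_j=1-\nu_i\nu_j$ for $i\ne j$. In particular $\mathbb E[R_i(t_*)R_j(t_*)]\le1$.

In active rounds $x_i\ge b$, so $n\nu_i^2/\pi_i=\tilde O(h)$, and also $R_i^2\le R_{\max}R_i$. Summing over the rounds gives $\mathbb ER_i(t_*)^2=\tilde O(R_{\max})$. Thus $N^{-1}\sum_{i\in I}R_i(t_*)$ has mean $1$ and variance $\tilde O(R_{\max}/N)=n^{-\Omega(1)}$. It follows that
$$\Pr[\mathcal E]\le\max_{i\in I}Q_i(\mathcal E)+n^{-\Omega(1)}.$$

**Step 4: The likelihood ratio stays below $R_{\max}$.** For a small constant $\zeta>0$ let $\varphi(z)=(1+z)^{1+\zeta}-1-(1+\zeta)z$. In an active round,
$$\mathbb E_{Q_i}r_i^\zeta=1+\mathbb E\varphi(r_i-1)\le1+\pi_i\varphi(\nu_i/\pi_i)+\nu_i^2 .$$
The ratio $\nu_i/\pi_i$ is bounded for 2-Choices and is $o(1)$ for 3-Majority. Since $\varphi''(z)=\zeta(1+\zeta)(1+z)^{\zeta-1}$, a small enough $\zeta$ gives
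$$n\pi_i\varphi(\nu_i/\pi_i)\le\zeta(1+\eta/4)\,hL\,\psi(x_i,\alpha_t).$$
We have $x_i\ge b+v_t$ and $\sum_tn\nu_i^2=o(1)$. The cost assumption thus yields $\mathbb E_{Q_i}R_i(t_*)^\zeta\le2n^{\zeta(1-3\eta/4)d/2}$. The ratio $R_i$ stays constant once it exceeds $R_{\max}$. By Markov's inequality, it does so with $Q_i$-probability $n^{-\Omega(1)}$.

**Step 5: The planted color stays above the floor.** In an active round, $x_i\ge y_t$ and $x_i+y_t-\mu\ge y_t-2\Delta\ge0$. Under $Q_i$, the drift of $x_i-y_t$ is therefore at least
$$h\big((x_i-y_t)(x_i+y_t-\mu)+\eta\bar\alpha/3\big)-2\nu_ix_i\ge h\eta\bar\alpha/6 .$$
Its variance is at most $h(2D^d+\bar\alpha/\eta)/L$. Inequality (2) also holds under $Q_i$. Hence $e^{-\theta L(x_i-y_t)}$ is a supermartingale during the active rounds, for some $\theta\le1$ of order $\bar\alpha/b^d$. So an active round ends below the floor with probability at most $e^{-\theta L\Delta}=n^{-\Omega(1)}$ in total.

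Steps 2, 4, and 5 give $Q_i(\mathcal E)=n^{-\Omega(1)}$. Steps 1 and 3 complete the proof. ∎

### A.7 Proof of Lemma 9

**A large color raises the mean size.** This doubling argument is similar to [DA26, Lemma 5.2]. Let $1\le m\le8L^3$, and suppose some color has size $x\ge z\ge4m$. While $\mu<m$ and $x\in[z/2,2z)$, (1) and (2) give
$$\ln\mathbb Ee^{-L(x^+-x)/6}\le-hLx^2/24\le-hLz^2/96 .$$
By optional stopping, $\mu$ reaches $m$ or $x$ reaches $2z$ within $\lceil32/(zh)\rceil$ rounds, except with probability $2e^{-Lz/12}$. Repeat this for $z=4m,8m,\ldots$. Since $\mu\ge hx^2$, at most $O(L)$ repetitions are needed. So a color of size at least $4m$ leads to $\mu\ge m$ within time $O(1/m)$, with probability $1-n^{-\Omega(1)}$.

**Doubling the mean size.** Suppose $\mu\ge4b$ with $1\le b\le L^3$, and let $D=32b$. Unless some size is already at least $D$, there are at least $2b/(hD^2)\ge N$ colors of size at least $2b$. Apply Lemma 8 with $\eta=1/32$, $t_0=\lceil1/(2bh)\rceil$, and the following schedule:

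- For $t<t_0$, let $\alpha_t=\bar\alpha$ and $v_{t+1}=v_t+h\bar\alpha/2$.
- For $t\ge t_0$, let $\alpha_t=0$ and $v_{t+1}=(1+hb/2)v_t$.

The growth condition holds because $v_{t_0}\ge\bar\alpha/(4b)$. The cost is at most $ht_0\bar\alpha^2/(2b^d)=\frac14+o(1)$. The sequence reaches $D$ within time $(1+3\ln(128b))/b\le32$. So some color reaches size $32b$ within this time, and the first part raises $\mu$ to $8b$. This stage takes time $O(\ln(2b)/b)$ and fails with probability $O(L^{-6})$.

Starting from a color of size at least $y$, we first obtain $\mu\ge y/4$. After $O(\ln L)$ doubling stages we have $\mu\ge L^3$, and their durations sum to $O(y^{-1}\ln y)$. Theorem 4 then gives consensus within further time $O(L^{-2})$. ∎
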